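# Inventory Planning with Censored Demand: The Uncensored Regret Plus a Sharp log log T Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager faces i.i.d. demand from an unknown distribution and sees only her sales. Huh and Rusmevichientong proved that her cumulative regret over $T$ periods can be held to $O(\sqrt T)$. When stock is carried over, their constant depends on the mean and the sixth moment of demand. We prove a bound that adapts to each distribution and involves neither quantity. Let $R_T^{SAA}$ be the regret of the empirical newsvendor solution when demand is fully observed and leftovers are discarded for free. We give one policy whose regret, with censoring and carry-over, is at most $(1+\varepsilon)R_T^{SAA}+by^*\log_2\log_2T+O_\varepsilon(1)$ for every $\varepsilon>0$. Here $b$ is the underage cost, and the bound is uniform over all distributions whose newsvendor quantity $y^*$ lies below a known level. The leading factor cannot be taken below one. The $\log\log T$ term is unavoidable, and we determine its exact coefficient. It is absent for perishable stock.

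*Key words:* newsvendor problem; censored demand; inventory carry-over; sample average approximation; regret

## 1. Introduction

A manager who learns demand while selling faces two obstacles. Sales reveal demand only up to the stock on the shelf, which is a reason to stock more. Unsold units cannot be returned, which is a reason to stock less. This paper measures what the two obstacles cost.

We work in the model of Huh and Rusmevichientong [6]. Demands are i.i.d. with unknown distribution $F$, orders arrive at once, and unmet demand is lost and unobserved. Let $Q(y)$ be the expected one-period cost of level $y$ under unit overage cost $h>0$ and unit underage cost $b>0$, and let $y^*$ be its smallest minimizer. A policy that stocks $y_1,y_2,\dots$ has regret
$$R_T(F)=E\sum_{t=1}^T\big(Q(y_t)-Q(y^*)\big).$$
The main theorem of [6] gives $R_T=O(\sqrt T)$ when a bound $\bar y\ge y^*$ is known. For non-perishable stock it also assumes a finite sixth moment and a positive lower bound on mean demand.

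We compare the manager with one who faces neither obstacle. The second manager sees every demand, disposes of leftovers freely, and stocks the empirical critical fractile, capped at $\bar y$. This rule is sample average approximation (SAA), and we denote its regret by $R_T^{SAA}(F)$. Depending on $F$, that regret can be bounded, logarithmic, or polynomial in $T$. Our main result is a policy that uses only sales and satisfies
$$R_T(F)\le(1+\varepsilon)R_T^{SAA}(F)+b\,y^*\log_2\log_2T+C_\varepsilon \tag{1}$$
for all $\varepsilon>0$ and all $F$ with $y^*\le\bar y$. The constant depends only on $\varepsilon,b,h,\bar y$.

### 1.1 Algorithm Overview

To handle censoring, the policy keeps a narrow bracket around $y^*$. Every period shows whether demand falls below the bracket. Only the small probability mass inside the bracket remains to be estimated, and a vanishing fraction of periods spent at the top of the bracket suffices for this. The policy can therefore reproduce the SAA decision with an error smaller than the sampling error of SAA itself.

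To handle carry-over, the policy approaches high levels cautiously. Take $\bar y=1$. If demand is about $a$ per period, a stock of $y\gg a$ costs on the order of $y^2/a$ to clear. After a sale of size $a$ it is thus safe to stock about $\sqrt a$. Climbing from $1/T$ in this way takes about $\log_2\log_2T$ steps.

### 1.2 Literature Review and Our Contributions

*Gradient methods.* The method of [6] was extended to several products by Shi et al. [15]. Lyu et al. [12] use minibatches to obtain $O(\sqrt T)$ regret with carry-over, and $O(\log T)$ under strong convexity. Hihat et al. [4], Ichikawa et al. [7], and Pineci and Xu [14] allow adversarial demand and general convex losses. Their bounds depend on how quickly stock is sold; for example, [14] proves the rate $\sqrt{T/\mu}$ up to logarithms, where $\mu$ bounds the probability of substantial demand from below. Those models are broader than ours, but the results do not give (1).

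*The cost of censoring.* For perishable stock, Besbes and Muharremoglu [1] obtain logarithmic regret under density or separation conditions. For discrete demand they show the value of observing whether a sale was lost. Our orders are real numbers, so a tiny extra order provides that observation. Huh et al. [5] prove consistency of a Kaplan–Meier policy, and Lugosi et al. [11] match the uncensored worst-case rate up to logarithms for adversarial demand. Han et al. [3] obtain near-optimal square-root regret in an episodic model, using optimistic estimates and decreasing base-stock levels. Kumar and Mouchtaki [9] compute exact worst-case regrets for a fixed censored data set.

*Uncensored data.* Lin et al. [10], Lyu et al. [13], and Chen and Ma [2] analyze SAA. The last of these papers exhibits a continuum of optimal rates, governed by the behavior of $F$ near $y^*$.

*Borrowed ideas.* We take the distinction between target and actual stock from [6], and the level-by-level formula for regret from [10, 2]. Infrequent target changes appear in [12], and optimistic treatment of censored data in [3]. Our ladder of square roots is inspired by the $\log\log T$ search of Kleinberg and Leighton [8] for posted prices.

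*Contributions.* To our knowledge, the following results are new.

- One policy satisfies (1), with no condition on the mean, moments or density of demand (Theorem 2). It adapts to the whole range of uncensored rates and attains the exact minimax constant (Corollary 3).
- Censoring and carry-over together force a $\log\log T$ term. Our policy's coefficient is matched by a lower bound for every distribution with $y^*>0$ (Theorem 8).
- A simpler policy needs no bound $\bar y$. Its guarantee has the same form, with absolute constants in place of the leading factor one (Theorem 11).

### 1.3 Organization

Section 2 states and proves the main theorem and the lower bound. Section 3 removes the knowledge of $T$ and of $\bar y$. Section 4 concludes, and the appendices contain the supporting proofs.

## 2. Adaptive Inventory Control

We fix the model in Section 2.1 and state the policy and its guarantee in Section 2.2. The tools of Section 2.3 lead to the proof in Section 2.4. Section 2.5 gives the lower bound.

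### 2.1 Problem Formulation

The demands $D_1,D_2,\dots$ are independent copies of $D\ge0$, which has distribution function $F$. Period $t$ proceeds as follows.

(i) The manager has stock $x_t$, with $x_1=0$, and raises it to a real level $y_t\ge x_t$.

(ii) She observes $\min\{D_t,y_t\}$ and incurs the cost $h(y_t-D_t)^++b(D_t-y_t)^+$.

(iii) The next stock is $x_{t+1}=0$ in the perishable case and $x_{t+1}=(y_t-D_t)^+$ in the non-perishable case.

Our upper bounds for the non-perishable case use only $0\le x_{t+1}\le(y_t-D_t)^+$, so they also cover partial perishability.

Put $q=b/(b+h)$ and $p=1-q$, and choose the monetary unit so that $b+h=1$. Then $y^*=\min\{y\ge0:F(y)\ge q\}$. Let $\Delta(z)=|F(z)-q|$. Say that a level $y$ *errs at* $z$ if $y\le z<y^*$ or $y^*\le z<y$. The one-period regret is
$$r(y)=Q(y)-Q(y^*)=\int_0^\infty\Delta(z)\,\mathbf 1[y\text{ errs at }z]\,dz. \tag{2}$$
If $ED=\infty$, the integral is still the expected difference in cost, and we take it as the definition of $r$.

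**Assumption 1.** *A number $\bar y\ge y^*$ is known.*

Until Section 3.2 we choose the unit of stock so that $\bar y=1$. In the original units, all regrets are multiplied by $(b+h)\bar y$. The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

Let $W_t(z)=\sum_{s\le t}(\mathbf 1[D_s\le z]-q)$. In period $t+1$, SAA stocks the smallest $z\in[0,1]$ with $W_t(z)\ge0$, or $1$ if there is none. It errs at $z\in[0,1)$ with probability
$$\pi_t(z)=\begin{cases}P(W_t(z)\ge0),&z<y^*,\\ P(W_t(z)<0),&z\ge y^*.\end{cases}$$
Hence
$$R_T^{SAA}(F)=\int_0^1\Delta(z)\sum_{t=0}^{T-1}\pi_t(z)\,dz. \tag{3}$$

### 2.2 The Ladder-and-Bracket Algorithm

Fix $T\ge4$. The Ladder-and-Bracket (LAB) algorithm selects a target $\hat y_t\in[0,1]$ and stocks
$$y_t=\max\{x_t,\ \hat y_t+1/T\}.$$
It records every demand above $1$ as $1$. Because of the margin $1/T$, the sales reveal $D_t$ if $D_t\le\hat y_t$, and otherwise reveal that $D_t>\hat y_t$.

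The *ladder* consists of the levels $a_i=2^{1-i-2^i}$ for $0\le i\le J$. Thus $a_0=1$, each ratio $a_{i-1}/a_i$ is an integer, and
$$a_{i-1}^2/a_i=2^{3-i}. \tag{4}$$
In the perishable case we take $J=0$. In the non-perishable case we take $J=\lceil\log_2\log_2T\rceil$, so that $a_J\le1/T$. The algorithm keeps a *cap*, initially $a_J$.

Let $n_k=k^{22}$, $m_k=k^{16}$ and $\beta_k=k^{-9}$. Round $k=1,2,\dots$ has four steps and uses a *bracket* $[l_k,u_k]$.

1. **Calibration.** Skip this step if a bracket was inherited from round $k-1$. Otherwise, while the cap is $a_i$ with $i\ge1$, use the target $a_i$, and raise the cap to $a_{i-1}$ as soon as a demand of at least $a_i$ occurs. Stop when the cap is $a_0$, or when this calibration has spent $k+i$ periods at $a_i$ without such a demand. Set both $l_k$ and $u_k$ equal to the cap.

2. **Block $k$.** Using the estimates from earlier rounds, put
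$$\hat W_k(z)=\sum_{j<k}n_j\big(\hat F_j(z\wedge u_j)-q\big).$$
Let $z_k$ be the smallest $z\in[l_k,u_k]$ with $\hat W_k(z)\ge0$, or $u_k$ if there is none. Use the target $u_k$ for $m_k$ periods and then $z_k$ for $n_k-m_k$ periods.

3. **Estimation.** Let $A_k$ be the empirical distribution function of all demands in the block, and $B_k$ that of the first $m_k$ demands. For $0\le z\le u_k$, put
$$\hat F_k(z)=A_k(z\wedge l_k)+B_k(z)-B_k(z\wedge l_k).$$
Every term is computable from sales.

4. **Test.** The block *passes* if $\hat F_k(l_k)\ge q-2\beta_k$ and $\hat F_k(u_k)\ge q+\beta_{k+1}$. In that case the next round inherits the bracket
$$l_{k+1}=\min\{z\ge0:\hat F_k(z)\ge q-\beta_{k+1}\},\qquad u_{k+1}=\min\{z\ge0:\hat F_k(z)\ge q+\beta_{k+1}\}.$$

An inherited bracket has $u_{k+1}\le u_k$, so no target exceeds the current cap. The cost of climbing the ladder will be
$$\Lambda_T(F)=\sum_{1\le i\le J:\ a_i<y^*}\frac{r(a_i)}{P(D\ge a_i)}.$$

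**Theorem 2.** *Under Assumption 1, the LAB algorithm satisfies the following bounds for every $F$ and every $T\ge4$, with $C$ depending only on $q$.*

- *Perishable inventory:*
$$R_T(F)\le R_T^{SAA}(F)+C\big(1+R_T^{SAA}(F)\big)^{0.99}.$$
- *Non-perishable inventory:*
$$R_T(F)\le R_T^{SAA}(F)+\Lambda_T(F)+C\big(1+R_T^{SAA}(F)\big)^{0.99}.$$

To evaluate $\Lambda_T$, let $a<y^*$ and $s=P(D\ge a)$. On $[a,y^*)$ we have $\Delta\le s-p\le qs$, so $r(a)/s\le qy^*$. Also, $r(a)/s\to r(0)/P(D>0)$ as $a\downarrow0$. Therefore
$$\Lambda_T(F)\le qy^*\lceil\log_2\log_2T\rceil,\qquad \frac{\Lambda_T(F)}{\log_2\log_2T}\to\kappa(F):=\frac{r(0)}{P(D>0)}\quad\text{if }y^*>0. \tag{5}$$
The first bound and Theorem 2 give (1). The exponents in the algorithm were chosen to keep the proof short, and they make $C$ very large. Section 3.2 gives a policy that uses no blocks.

The following consequences are proved in Appendix A. We write $\Phi$ for the standard normal distribution function.

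**Corollary 3.** *In both inventory settings, LAB has the following properties.*

(i) *In the original units, its worst-case regret under Assumption 1 is $(c^*+o(1))\,\bar y\sqrt{bhT}$, where*
$$c^*=\max_{x>0}\ x\int_0^1\Phi(-x\sqrt s)\,ds\approx0.265.$$
*No policy has a smaller constant, even with uncensored demand.*

(ii) *For every fixed $F$, $R_T(F)=o(\sqrt T)$.*

(iii) *Suppose $\Delta(z)\ge\gamma|z-y^*|^\alpha$ on $[0,1)$ for some $\gamma>0$. Then $R_T=O(T^{(\alpha-1)/(2\alpha)})$ if $\alpha>1$, and $R_T=O(\log T)$ if $\alpha=1$.*

(iv) *If $\int_0^1dz/\Delta(z)<\infty$, then $R_T=O(1)$ for perishable stock and $R_T\le\Lambda_T(F)+O(1)$ for non-perishable stock.*

For comparison, the coefficient of $\sqrt T$ in the perishable bound of [6] is at least $2\bar y\max\{b,h\}$. Part (iv) covers every lattice distribution whose distribution function never equals $q$.

### 2.3 Preliminaries

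For the analysis we let the algorithm continue beyond period $T$. Whether a period belongs to a block is decided before its demand occurs. The demands in the blocks therefore form an i.i.d. sequence.

Replacing $D$ by $D\wedge1$ does not change the targets, $y^*$, $R_T^{SAA}$, $\Lambda_T$, or the values of $r$ on $[0,1]$. When studying targets we may thus assume $F(1)=1$.

#### 2.3.1 The Size of the Benchmark

Put $\Delta_0=\min\{p,q\}/2$ and $\sigma_z^2=F(z)(1-F(z))$. The Hoeffding and Berry–Esseen inequalities give, for $t\ge1$,
$$\pi_t(z)\le e^{-2t\Delta(z)^2},\qquad \Big|\pi_t(z)-\Phi\big(-\Delta(z)\sqrt t/\sigma_z\big)\Big|\le\frac C{\sqrt t}\quad\text{if }\Delta(z)\le\Delta_0. \tag{6}$$
Define $N(z)=\min\{T,\Delta(z)^{-2}\}$ and $\Psi_T=\int_0^1\Delta(z)N(z)\,dz$. The next lemma is proved in Appendix A.

**Lemma 4.** $c\Psi_T-C\le R_T^{SAA}\le\Psi_T+1$.

Since $\Delta\le1$, Jensen's inequality and Lemma 4 yield
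$$\int_0^1\Delta N^{0.99}\,dz\le\Psi_T^{0.99}\le C(1+R_T^{SAA})^{0.99}. \tag{7}$$

#### 2.3.2 Recovering the SAA Decision from Sales

Choose $k_0$, depending only on $q$, so that all $k\ge k_0$ satisfy
$$3\beta_k\le\Delta_0,\qquad 4k^{-10}\le\beta_{k+1}-\beta_{k+2}.$$
This is possible because the last difference is asymptotic to $9k^{-10}$. Call block $k$ *sharp* if $k>k_0$, its bracket was inherited, and

- (S1) $F(l_k)\ge q-\frac32\beta_k$;
- (S2) $F(u_k)\ge q+\beta_{k+1}+2k^{-10}$;
- (S3) $l_k\le y^*$;
- (S4) $F(z)\le q+2\beta_k$ for all $z<u_k$.

A sharp bracket contains $y^*$. A target in it can err only at points of $[l_k,u_k)$, and $\Delta\le2\beta_k$ at those points.

The algorithm returns to a sharp bracket quickly from any state. The proof is in Appendix B.

**Lemma 5.** (i) *Given any history before round $k$, block $k+2$ is sharp with probability at least $1-Ce^{-ck}$.*

(ii) *With probability at least $1-Ce^{-ck}$, block $k$ is sharp and $|\hat F_k(z)-A_k(z)|\le k^{-12}$ for all $z<u_k$.*

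Let $t_k=\sum_{j<k}n_j$. We now show that $z_k$ is almost as good as an SAA decision.

**Lemma 6.** *If $t_k\le t<t_{k+1}$, then*
$$E\,r(z_k)\le\int_0^1\Delta(z)\Big[\pi_t(z)+C(t+1)^{-0.01}e^{-ct\Delta(z)^2}\Big]dz+Ce^{-ck^{1/3}}.$$

*Proof.* As $r\le1$ on $[0,1]$, we may assume $k>k_0$. Let $\mathcal E$ be the event that the conclusion of Lemma 5(ii) holds for every block $j\in[k^{1/3},k]$. Its complement has probability at most $Ce^{-ck^{1/3}}$, which accounts for the last term.

Put $W(z)=\sum_{j<k}n_j(A_j(z)-q)$. This variable has the law of $W_{t_k}(z)$. On $\mathcal E$ we have $u_k\le u_j$ for all $j\in[k^{1/3},k]$. Since $0\le\hat F_j\le2$ always, every $z<u_k$ satisfies
$$|\hat W_k(z)-W(z)|\le\sum_{j<k^{1/3}}2j^{22}+\sum_{j<k}j^{10}\le k^{11}.$$

Suppose that $\mathcal E$ holds and $z_k$ errs at $z$. Then $l_k\le z<u_k$ and $\Delta(z)\le\Delta_0$. If $z<y^*$, then $z_k\le z<u_k$, so $\hat W_k(z)\ge\hat W_k(z_k)\ge0$. If $z\ge y^*$, then $l_k\le z<z_k$, so $\hat W_k(z)<0$. The probability of such an error is therefore at most
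$$\rho(z)=\begin{cases}P(W_{t_k}(z)\ge-k^{11}),&z<y^*,\\ P(W_{t_k}(z)<k^{11}),&z\ge y^*.\end{cases}$$

We bound $\rho-\pi_t$ in two ways when $\Delta\le\Delta_0$. By Berry–Esseen, $\rho$ is within $C/\sqrt{t_k}$ of $\Phi\big((k^{11}-t_k\Delta)/(\sigma_z\sqrt{t_k})\big)$. We have $t_k\ge ck^{23}$ and $t/t_k\le1+C/k$, and both $\Phi'(x)$ and $x\Phi'(x)$ are bounded. Hence (6) gives $\rho-\pi_t\le Ck^{-1/2}$. By Hoeffding's inequality, we also have
$$\rho\le\exp\Big(-2\big[(t_k\Delta-k^{11})^+\big]^2/t_k\Big)\le Ce^{-t_k\Delta^2}.$$
The geometric mean of these bounds gives $\rho-\pi_t\le Ck^{-1/4}e^{-ct\Delta^2}$. Finally, $t+1\le k^{23}$, so $k^{-1/4}\le(t+1)^{-0.01}$. Integrating as in (2) completes the proof. □

#### 2.3.3 The Cost of Leftover Stock

Let $\theta(y)=\min\{n\ge0:D_1+\dots+D_n\ge y\}$ and $H(y)=\min\{T,E\theta(y)\}$. Counting demands of size at least $a>0$ gives
$$H(y)\le\frac{\lceil y/a\rceil}{P(D\ge a)}. \tag{8}$$
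Put $g(y)=r(y)$ for $y>y^*$ and $g(y)=0$ for all other real $y$. This function is nondecreasing and $p$-Lipschitz, with $g(0)=0$.

A *spell* is either one of the two parts of a block, or the stay at one rung during one calibration. The target is constant during a spell.

**Lemma 7.** *Let $\mathcal S$ be the set of periods before $T$ in which a spell ends. Then*
$$R_T\le1+E\sum_{t\le T}r(\hat y_t)+E\sum_{s\in\mathcal S}g(\hat y_s)H(\hat y_s).$$
*In the perishable case the last term can be omitted.*

*Proof.* The perishable case follows from $y_t=\hat y_t+1/T$. In general, induction gives
$$\hat y_t\le y_t\le\frac1T+\max_{s\le t}\big(\hat y_s-D_s-\dots-D_{t-1}\big).$$
The maximum is attained at $s=t$ or at the end of an earlier spell. If $y_t\le y^*$, then $r(y_t)\le r(\hat y_t)$; otherwise $r(y_t)=g(y_t)$. In both cases,
$$r(y_t)\le\frac1T+r(\hat y_t)+\sum_{s\in\mathcal S,\ s<t}g(\hat y_s)\,\mathbf 1[D_{s+1}+\dots+D_{t-1}<\hat y_s].$$
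The event $s\in\mathcal S$ is determined by the first $s$ demands. Given those demands, the indicators attached to $s$ have expected sum at most $H(\hat y_s)$ over $t\le T$. □

### 2.4 Proof of the Regret Bound for the LAB Algorithm (Theorem 2)

We divide the right side of Lemma 7 into four parts.

*Periods with target $z_k$.* Number the block periods $0,1,2,\dots$, skipping calibrations. Those within the horizon have numbers below $T$, and number $t$ lies in block $k$ exactly when $t_k\le t<t_{k+1}$. We have
$$\sum_{t<T}(t+1)^{-0.01}e^{-ct\Delta^2}\le CN^{0.99},\qquad\sum_kn_ke^{-ck^{1/3}}\le C.$$
By Lemma 6 and (3), these periods contribute at most
$$R_T^{SAA}+C\int_0^1\Delta N^{0.99}dz+C.$$

*Periods with target $u_k$, and leftovers of sharp blocks.* By Lemma 5, the first $m_k$ periods of the non-sharp blocks contribute at most $\sum_kCm_ke^{-ck}\le C$.

In a sharp block, each target has regret at most $\int_0^1\Delta\,\mathbf 1[\Delta\le2\beta_k]\,dz$. By (S4), $P(D\ge u_k)\ge p/2$, so each target has $H\le2/p$. Only blocks with $t_k<T$ matter. The contribution of sharp blocks is therefore at most
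$$\int_0^1\Delta\sum_{k:\ t_k<T,\ \Delta\le2\beta_k}\Big(m_k+\frac4p\Big)dz\le C\int_0^1\Delta\min\{T^{17/23},\Delta^{-17/9}\}\,dz\le C\int_0^1\Delta N^{0.99}dz.$$
There are no calibration periods when $J=0$. Thus (7) already proves the perishable case.

*Calibration periods.* For $1\le i\le J$, put $s_i=P(D\ge a_i)$, and let $\tau_i$ be the total number of calibration periods with target $a_i$. A round with a calibration has a non-sharp block, so
$$E\tau_i\le\sum_k(k+i)Ce^{-ck}\le Ci.$$
Each of these periods raises the cap with conditional probability $s_i$, and this particular raise happens at most once. Hence
$$P(\text{the cap is ever raised to }a_{i-1})=s_iE\tau_i\le1. \tag{9}$$
By (9), the rungs below $y^*$ contribute at most $\Lambda_T(F)$. Every other rung has $r(a_i)\le a_i$, so the other rungs contribute at most $\sum_iCi\,a_i\le C$.

*Leftovers of rounds with a non-sharp block.* Classify each spell by the cap in force when it begins. A round has at most three spells under any one cap.

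Under the initial cap, a spell has $gH\le a_JT\le1$. The expected number of non-sharp blocks is at most $C$, so these spells contribute at most $C$.

Now consider the cap $a_{i-1}$, where $1\le i\le J$. If $s_i=0$, it is never reached. Otherwise, (4) and (8) show that a spell under this cap has
$$gH\le\frac{a_{i-1}^2}{a_is_i}=\frac{2^{3-i}}{s_i}.$$
Condition on the history up to the moment when this cap is reached, say in round $k$. By Lemma 5(i), the expected number of non-sharp blocks from round $k$ onward is at most $3+\sum_{j>k}Ce^{-cj}\le C$. By (9), the expected contribution of this cap is at most
$$s_iE\tau_i\cdot C\,\frac{2^{-i}}{s_i}\le Ci\,2^{-i}.$$
The factor $s_i$ cancels, which is why no lower bound on demand is needed. The sum over $i$ is at most $C$.

Adding the four parts and applying (7) proves Theorem 2. □

### 2.5 Necessity of the log log T Term

A policy that knows $F$ has no regret on $F$, so a lower bound must ask for good performance on some alternatives as well. We use only the truncations $F^a$, where $F^a$ is the law of $D\wedge a$.

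**Theorem 8.** *Let inventory be non-perishable, and fix $F$ with $y^*>0$ and $K\ge1$. For each $T$ in an unbounded set, take any policy, possibly randomized, such that*
$$R_T(F^a)\le(\log_2T)^K\quad\text{for all }0<a\le y^*/2.$$
*Then $R_T(F)\ge(\kappa(F)-o(1))\log_2\log_2T$.*

*Proof.* Let $T$ be large. Put $M=2\lceil(\log_2T)^{K+1}\rceil$ and $n=\lfloor\log_2(\log T/\log M)\rfloor$, so that $n\sim\log_2\log_2T$. For $0\le j\le n$, define
$$e_j=M^{\,1-2^{n+1-j}}.$$
These levels increase to $e_n=1/M\le y^*/2$. Moreover, $e_{j+1}^2/e_j=M$, and $e_{j+1}/e_j$ is an even integer no larger than $T$.

Run the policy under $F$, and let $j(t)$ count the positive demands before period $t$. Call period $t$ *bold* if $j(t)<n$ and $y_t\ge e_{j(t)+1}$. For $0\le j<n$, let $V_j$ be the event that the first bold period $t$ satisfies $t\le T/2$ and $j(t)=j$.

Run a second copy of the policy with the same randomization and with demands $D_s\wedge e_j$. On $V_j$, each period $s<t$ with positive demand has $y_s<e_j$. The two copies thus have identical sales before period $t$, and both choose $y_t\ge e_{j+1}$.

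The second copy sells at most $e_j$ per period. For $e_{j+1}/(2e_j)$ periods starting at $t$, all within the horizon, its stock exceeds $e_j$ by at least $e_{j+1}/2$. Each of these periods has regret at least $pe_{j+1}/2$, for a total of at least $pM/4$. Consequently,
$$\sum_{j<n}P(V_j)\le\frac{4n(\log_2T)^K}{pM}\to0.$$

Fix $\eta\in(0,1)$ and put $t'=\lfloor(1-\eta)n/P(D>0)\rfloor$. By the law of large numbers, $P(j(t')<n)\to1$. With probability tending to one, the first copy therefore has $y_t<1/M$ for all $t\le t'$. Each such period has regret at least $r(0)-1/M$. This gives $R_T(F)\ge(1-\eta-o(1))\kappa(F)n$, and $\eta$ is arbitrary. □

Under any $F^a$ with $a\le y^*/2$, the gap $\Delta$ is everywhere at least $\min\{p,q-F(y^*/2)\}$. By Lemma 4, $R_T^{SAA}(F^a)$ is bounded uniformly in $a$ and $T$. Theorem 8 therefore applies to every policy with a uniform guarantee $O(R_T^{SAA})+\operatorname{polylog}T$, including LAB.

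In particular, for the distributions in Corollary 3(iv) with $y^*>0$, the regret of LAB is $(\kappa(F)+o(1))\log_2\log_2T$, and no such policy does better. Theorem 8 bounds total regret. We do not claim a lower bound on the excess over SAA when $R_T^{SAA}$ is itself large.

**Corollary 9.** *If demand is an unknown constant in $[0,\bar y]$ and stock is non-perishable, the minimax regret in the original units is $(b\bar y+o(1))\log_2\log_2T$.*

*Proof.* In normalized units $R_T^{SAA}\le1$, so Theorem 2 and (5) give the upper bound. For the lower bound, a policy either has regret above $\log_2T$ on some constant demand, or satisfies the hypothesis of Theorem 8 for $D\equiv1$. In the latter case $\kappa(F)=q$. □

Both obstacles are needed for this growth. With perishable stock the regret is bounded, by Theorem 2. With uncensored data it is bounded because one observation reveals the demand.

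## 3. Generalizations and Remarks

### 3.1 Without Prior Knowledge of T

A policy that does not know $T$ cannot satisfy (1) for all $T$. If it ever orders under $D\equiv0$, it has linear regret there. If it never orders under $D\equiv0$, it never orders under any distribution. Once this case is excluded, a term independent of $T$ suffices.

**Corollary 10.** *Run LAB with $J=0$ and with margin $2^{-t}$ in place of $1/T$. Under Assumption 1, for all $T\ge1$,*
$$R_T(F)\le R_T^{SAA}(F)+C\big(1+R_T^{SAA}(F)\big)^{0.99}+\frac C{E[D\wedge1]}.$$
*For perishable stock the last term can be omitted.*

*Proof.* Wald's identity, applied to the demands $D_t\wedge1$, gives $E\theta(2)\le3/E[D\wedge1]$. In the proof of Lemma 7, we now have
$$y_t\le\max_{s\le t}(\hat y_s+2^{-s}-D_s-\dots-D_{t-1}).$$
A maximizing $s$ satisfies $D_s+\dots+D_{t-1}<2$. The margins thus cost at most $\sum_s2^{-s}E\theta(2)$, or at most $1$ in the perishable case.

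The first two parts of Section 2.4 are unchanged, and there are no calibration periods. The non-sharp blocks contain at most $C$ spells in expectation, each with $gH\le E\theta(2)$. □

### 3.2 Without Prior Knowledge of $\bar y$

We now drop Assumption 1 and let the unit of stock be arbitrary. The next policy treats every stockout as an infinite demand and targets the empirical fractile, after inserting a few artificial data points.

Fix $\delta\in(0,1/2]$. Define *seeds* by $d_1=\delta$ and $d_{j+1}=\max\{\sqrt{d_j},2d_j\}$. Start from $S_0(z)=q\cdot\#\{j:d_j\le z\}$, and in period $t$ set
$$\hat y_t=\min\{z\ge0:S_{t-1}(z)\ge0\},\qquad y_t=\max\{x_t,\ \hat y_t+\delta2^{-t}\},$$
$$S_t(z)=S_{t-1}(z)+\mathbf 1[D_t<y_t,\ D_t\le z]-q.$$
Each $S_t$ is nondecreasing and right-continuous. Hence $\hat y_t>z$ exactly when $S_{t-1}(z)<0$.

Write $F^{-1}(v)=\inf\{z\ge0:F(z)\ge v\}$ and $w=F^{-1}(1-p/4)$. The policy does not use $w$.

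**Theorem 11.** *There is an absolute constant $C_0$ such that, for all $F$, $q$ and $T$, in both inventory settings,*
$$R_T\le90\int_0^w\min\Big\{T\Delta,\frac{pq}\Delta\Big\}dz+qy^*\Big(\log_2\log_2\frac1\delta+\log_2^+y^*\Big)+C_0\Big(1+w+\min\Big\{\delta T,\frac{\delta^2}{E[D\wedge\delta]}\Big\}\Big).$$

The integral is the analogue of $\Psi_T$ and is at most $w\sqrt{pqT}$. With $\delta=1/T$, the last minimum is at most $1$. With $\delta=1/2$, the policy knows only $q$ and has regret $o(\sqrt T)$ for every demand that is not identically zero. In the absence of $\bar y$, Theorem 7 of [6] gives $O(T^{1/2+\eta})$ for each $\eta>0$.

The main concern is that the imputed infinite demands could keep the stock too high. The next lemma rules this out. Each stay above a level adds observations below it, and these make a return less likely.

**Lemma 12.** *If $F(z)>q$, then*
$$E\,\#\{t\le T:y_t>z,\ S_{t-1}(z)<1\}\le\frac{10\,(pq+3\Delta(z))}{\Delta(z)^2}.$$

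*Proof.* Write $D_t=F^{-1}(U_t)$ with independent uniform variables $U_t$. For $q<v\le F(z)$, define
$$\bar S_t(v)=S_0(F^{-1}(v))+\sum_{s\le t}\big(\mathbf 1[D_s<y_s,\ U_s\le v]-q\big),$$
$$I_t(v)=\mathbf 1[y_t>F^{-1}(v),\ \bar S_{t-1}(v)<1],\qquad\nu(x)=E\sum_{t\le T}I_t(q+x).$$
Since $F^{-1}(F(z))\le z$ and $\bar S_t(F(z))\le S_t(z)$, it suffices to bound $\nu(\Delta(z))$.

Fix $v=q+x$. If $\bar S_{t-1}(v)<0$, then $S_{t-1}$ is negative below $F^{-1}(v)$, so $y_t>\hat y_t\ge F^{-1}(v)$. In that case $I_t(v)=1$, and the increment of $\bar S(v)$ is $\xi_t=\mathbf 1[U_t\le v]-q$. This increment has mean $x$ and second moment $pq+x(p-q)$.

Put $Z_t=(-\bar S_t(v)-q)^+$, so that $Z_0=0$. If $\bar S_{t-1}(v)\ge0$, then $Z_t=Z_{t-1}=0$. Otherwise $Z_t^2\le(Z_{t-1}-\xi_t)^2$. Taking expectations and summing gives
$$2x\,E\sum_{t\le T}Z_{t-1}\le\big(pq+x(p-q)\big)\nu(x).$$
Because $(-\bar S_{t-1}(v))^+\le Z_{t-1}+qI_t(v)$, it follows that
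$$E\sum_{t\le T}(-\bar S_{t-1}(v))^+\le\frac{pq+x}{2x}\,\nu(x). \tag{10}$$

Next take $v'=v+\eta\le F(z)$ with $\eta>0$, and let $K_t=\sum_{s\le t}I_s(v')\mathbf 1[v<U_s\le v']$. Every demand counted here is uncensored, so $K_t\le\bar S_t(v')-\bar S_t(v)$. Thus $I_t(v')=1$ implies $K_{t-1}\le1+(-\bar S_{t-1}(v))^+$. Using (10) and the fact that $\nu$ is nonincreasing, we obtain
$$\eta^2\nu(x+\eta)^2=(EK_T)^2\le EK_T^2=\eta\,E\sum_{t\le T}I_t(v')(2K_{t-1}+1)\le\eta\,\frac{pq+4x}{x}\,\nu(x).$$
Replacing $(x,\eta)$ by $(3x/4,x/4)$ gives
$$\nu(x)^2\le\frac{16}3\cdot\frac{pq+3x}{x^2}\,\nu(3x/4).$$
Let $\Gamma$ be the supremum of $x^2\nu(x)/(pq+3x)$ over $0<x\le\Delta(z)$. It is finite because $\nu\le T$. The last display gives $\Gamma^2\le\frac{16}3\cdot\frac{16}9\,\Gamma$, so $\Gamma<10$. □

The rest of the proof of Theorem 11 is in Appendix C.

## 4. Conclusion

For every demand distribution, a manager who sees only sales and cannot return stock can match the regret of uncensored SAA to first order, apart from an additive term of order $\log\log T$. That term is the cost of finding the scale of demand safely, and its coefficient cannot be reduced. We have not determined the best remainder in Theorem 2, or whether a rule as simple as that of Section 3.2 can have leading factor one. The corresponding questions for positive lead times and for products that share capacity are not addressed here.

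## Appendix A. Proofs of Lemma 4 and Corollary 3

*Proof of Lemma 4.* By (6), $\sum_{t<T}\pi_t\le\min\{T,1+\Delta^{-2}\}\le N+1$, which gives the upper bound.

If $\Delta\le\Delta_0$, then $\sigma_z\ge c$, and (6) gives $\pi_t\ge c$ for $C\le t\le N$. Hence $\Delta\sum_{t<T}\pi_t\ge c\Delta N-C$. If $\Delta>\Delta_0$, the same inequality holds because $\Delta N\le1/\Delta_0$. Now integrate over $z$. □

*Proof of Corollary 3.* The integrand of $\Psi_T$ is at most $\min\{\sqrt T,1/\Delta\}$ and vanishes where $\Delta=0$. Dominated convergence gives $\Psi_T=o(\sqrt T)$, and direct integration gives the rates in (iii) and (iv). Theorem 2 and Lemma 4 transfer these bounds to LAB.

For the upper bound in (i), consider the integrand of (3). Where $\Delta\ge T^{-1/4}$, it is $O(T^{1/4})$ by Hoeffding's inequality. Elsewhere $\sigma_z=\sqrt{pq}+O(T^{-1/4})$, and for large $T$, (6) bounds the integrand by
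$$\Delta\int_0^T\Phi(-\Delta\sqrt t/\sigma_z)\,dt+O(T^{1/4})\le c^*\sqrt{pqT}+O(T^{1/4}).$$
Theorem 2 then gives the claim uniformly in $F$.

The lower bound is the standard two-point argument. Let demand take values in $\{0,1\}$, with $P(D=0)=q\pm\eta$ and $\eta=x\sqrt{pq/T}$. The two regrets of a level $y$ are at least $\eta(y\wedge1)$ and $\eta(1-y\wedge1)$, respectively. Their expectations in period $t+1$ thus sum to at least $\eta(1-\mathrm{TV}_t)$, where $\mathrm{TV}_t$ is the total variation distance between the two laws of $t$ uncensored demands.

The central limit theorem for the log-likelihood ratio gives $1-\mathrm{TV}_{\lfloor sT\rfloor}\to2\Phi(-x\sqrt s)$. By bounded convergence, one of the two cumulative regrets is at least $(1-o(1))\sqrt{pqT}\,x\int_0^1\Phi(-x\sqrt s)\,ds$. Maximize over $x$. □

## Appendix B. Proof of Lemma 5

Write the demands as $F^{-1}(U)$ with independent uniform variables $U$. Let $A_k^U$ and $B_k^U$ be the corresponding empirical distribution functions, so that $A_k=A_k^U\circ F$ and $B_k=B_k^U\circ F$. Call block $k$ *typical* if

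- $|A_k^U(v)-v|\le k^{-10}$ for all $v\in[0,1]$; and
- the frequencies under $A_k^U$ and $B_k^U$ of every interval of length at most $5\beta_k$ differ by at most $k^{-12}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the first condition fails with probability at most $2e^{-2k^2}$.

For the second, fix an interval of length at most $6\beta_k$ and a sample of size at least $k^{16}$. By Bernstein's inequality, the interval's frequency differs from its length by more than $k^{-12}/4$ with probability at most
$$2\exp(-c\,k^{16}k^{-24}/k^{-9})=2e^{-ck}.$$
Take a union bound over such intervals with endpoints on a grid of mesh $k^{-12}/8$. Approximating from inside and outside then bounds the deviation by $k^{-12}/2$ for every interval of length at most $5\beta_k$, in both samples. So block $k$ is typical with probability at least $1-Ce^{-ck}$, whatever the earlier history.

*Accuracy of the estimate.* Suppose that $k\ge k_0$, block $k$ is typical, and $F(l_k)\ge q-3\beta_k$. The function
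$$G(v)=A_k^U(v\wedge F(l_k))+B_k^U(v)-B_k^U(v\wedge F(l_k))$$
is nondecreasing, and $\hat F_k=G\circ F$ on $[0,u_k]$. For $0\le v\le q+2\beta_k$,
$$|G(v)-A_k^U(v)|\le k^{-12},\qquad|G(v)-v|\le2k^{-10}. \tag{11}$$
By monotonicity, for $z\le u_k$ and $\lambda=q\pm\beta_{k+1}$,
$$\hat F_k(z)\ge\lambda\ \Rightarrow\ F(z)\ge\lambda-2k^{-10},\qquad F(z)\ge\lambda+2k^{-10}\ \Rightarrow\ \hat F_k(z)\ge\lambda. \tag{12}$$

We draw two conclusions for a typical block $k\ge k_0$.

(a) *If (S1) and (S2) hold, the block passes.* Indeed, $\hat F_k(l_k)=A_k(l_k)\ge q-\frac32\beta_k-k^{-10}\ge q-2\beta_k$. The other half of the test follows from (S2) and (12).

(b) *If the block passes, block $k+1$ is sharp.* Passing gives $F(l_k)\ge q-2\beta_k-k^{-10}\ge q-3\beta_k$, so (12) applies. Its first implication gives
$$F(l_{k+1})\ge q-\beta_{k+1}-2k^{-10},\qquad F(u_{k+1})\ge q+\beta_{k+1}-2k^{-10}.$$
Its second gives $F<q-\beta_{k+1}+2k^{-10}$ below $l_{k+1}$, and $F<q+\beta_{k+1}+2k^{-10}$ below $u_{k+1}$. Since $4k^{-10}\le\beta_{k+1}-\beta_{k+2}$, these four inequalities imply (S1)–(S4) for block $k+1$.

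*Recovery.* Say that a calibration *fails* if it stops at a cap $a$ with $F(a)<q+p/2$. This cannot happen at $a_0$, because $F(1)=1$. The conditional probability of failure in round $k$ is thus at most $\sum_{i\ge1}(1-p/2)^{k+i}\le Ce^{-ck}$. For $k\ge k_0$, a calibration that does not fail produces a bracket satisfying (S1) and (S2).

Let $k\ge k_0$. Suppose that blocks $k$ and $k+1$ are typical and that no calibration fails in round $k+1$. If block $k$ passes, then block $k+1$ is sharp by (b). Otherwise its bracket comes from a calibration. Either way it satisfies (S1) and (S2), so it passes by (a). Block $k+2$ is then sharp by (b).

This proves (i), with small $k$ absorbed in $C$. Part (ii) follows from (i), (S1), (S4) and (11). □

## Appendix C. Proof of Theorem 11

We first bound the time spent too low.

**Lemma 13.** *If $z<y^*$, then $\Delta(z)\,E\#\{t\le T:y_t\le z\}\le S_0(z)+2+pq/\Delta(z)$.*

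*Proof.* Put $X_t=q+S_0(z)+W_t(z)$. Since $S_t(z)\le S_0(z)+W_t(z)$, the event $y_t\le z$ implies $X_{t-1}\ge q$. An increment $\xi\in\{p,-q\}$ of $X$ has mean $-\Delta$ and second moment at most $pq+\Delta$. With $\lambda=\Delta/(pq+\Delta)$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $Ee^{\lambda\xi}\le1$.

Let $\varphi(x)=x+1/\lambda$ for $x\ge0$ and $\varphi(x)=e^{\lambda x}/\lambda$ for $x<0$. Since $\varphi'(x)e^{-\lambda x}$ is nonincreasing,
$$\varphi(x+u)-\varphi(x)\le\varphi'(x)(e^{\lambda u}-1)/\lambda.$$
Thus $\varphi(X_t)$ is a nonnegative supermartingale. Its drift is exactly $-\Delta$ when $X_t\ge q$. The quantity in the lemma is therefore at most $\varphi(X_0)$, which gives the claim. □

The recursion for the seeds gives $d_j\ge\delta^{2^{1-j}}$ and $d_{j+1}\ge2d_j$. Hence $S_0(z)\le q(\log_2\log_2(1/\delta)+\log_2^+z+3)$. Combining Lemma 13 with the trivial bound $T\Delta$, the regret from levels below $y^*$ is at most
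$$\int_0^{y^*}\min\{T\Delta,pq/\Delta\}\,dz+qy^*\big(\log_2\log_2(1/\delta)+\log_2^+y^*\big)+5y^*. \tag{13}$$

It remains to bound $E\sum_{t\le T}g(y_t)$. Call period $t$ a *start* if $y_t=\hat y_t+\delta2^{-t}$. Period 1 is a start. Let $o(t)$ be the last start no later than $t$, and call $t$ *fresh* if $t-o(t)<1/p$. All counts below are over $t\le T$.

**Lemma 14.** *For a seed $d$, put $\mu=E\#\{t:\hat y_t\ge d\}$ and $s=P(D>d)$. Then*
$$E\#\{t:\hat y_t>d\}\le s\mu/p,\qquad E\#\{t\text{ fresh}:\hat y_{o(t)}>d\}\le2s\mu/p.$$

*Proof.* Call $t$ a *push* if $S_t(d)<\min\{0,S_{t-1}(d)\}$. Then $S_{t-1}(d)<q$. As $S_{t-1}$ jumps by at least $q$ at $d$, we have $\hat y_t\ge d$. Hence $y_t>d$, and the decrease forces $D_t>d$. The expected number of pushes is thus at most $s\mu$.

Consider a maximal run of $\ell$ periods with $\hat y_t>d$. Over the $\ell$ updates that produce these targets, $S(d)$ starts nonnegative and is negative after every update. If $k$ of the updates are decreases, then all $k$ are pushes, and $p\ell-k<0$. So $k\ge1$ and $\ell<k/p$. This proves the first bound. A fresh period counted in the second bound lies in a run or fewer than $1/p$ periods after one, which proves the second. □

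*Reduction to fresh periods.* Between consecutive starts, stock stays positive and falls by at least the demand in each period. If such a cycle has non-fresh periods, it has at least $1/p$ fresh ones. For each fresh $t$ in the cycle, the sum of $g$ over its non-fresh periods is at most $g(y_t)$ times the number of later periods in the cycle. Given the history before $D_t$, that number has mean at most $H(y_t)$. Averaging over the fresh periods gives
$$E\sum_tg(y_t)\le E\sum_{t\text{ fresh}}f(y_t),\qquad f(y)=g(y)\big(1+pH(y)\big).$$

Put $\epsilon_t=\delta2^{-o(t)}$ and $\tilde y_t=\min\{y_t,\hat y_{o(t)}\}$. Then $y_t\le\tilde y_t+\epsilon_t$ and $\sum_{t\text{ fresh}}\epsilon_t\le2\delta/p$. If $t$ is fresh and $\tilde y_t>z$, then $y_t>z$ and $S_{t-1}(z)<p\,(t-o(t))<1$. So Lemma 12 bounds the expected number of such periods.

Let $\Theta=\delta(1+pH(2\delta))$. We divide the fresh periods into three classes.

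*Class 1: $\tilde y_t<\epsilon_t$.* Here $y_t\le2\epsilon_t$, so this class contributes at most $4\Theta$.

*Class 2: $\epsilon_t\le\tilde y_t\le w$.* Here $y_t\le2w$. Since $P(D\ge w)\ge p/4$, (8) gives $H(y_t)\le8/p$. Thus $f(y_t)\le9g(\tilde y_t)+9p\epsilon_t$. By Lemma 12, this class contributes at most
$$90\int_{y^*}^w\min\{T\Delta,pq/\Delta\}\,dz+270w+18\delta.$$

*Class 3: $\tilde y_t\ge\epsilon_t$ and $\tilde y_t>w$.* Here $f(y_t)\le f(2\tilde y_t)$. Put $L_j=d_{j+1}^2/d_j=\max\{1,4d_j\}$, and note that $L_{j+1}\le2L_j$. By (8),
$$f(2d_{j+1})\le8p^2L_j/s\qquad\text{whenever }0<s\le\min\{p,P(D\ge d_j)\}. \tag{14}$$
Let $d_k$ be the first seed above $w$. Then $L_k\le2(1+4w)$. Since $\Delta(w)\ge3p/4$, Lemma 12 bounds by $60/p$ both the expected size of this class and the expected number of periods with $\hat y_t>w$.

Consider a period of this class with $\tilde y_t\le d_k$. If $k=1$, it costs at most $2p\Theta$. If $k>1$, it costs at most $32p(1+4w)$, by (14) with $j=k-1$ and $s=p/4$. These periods contribute at most an absolute constant times $\Theta+1+w$.

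For $j\ge k$, put $s_j=P(D>d_j)\le p/4$ and $\mu_j=E\#\{t:\hat y_t\ge d_j\}$. Lemma 14 gives $\mu_{j+1}\le\mu_j/4$, so $\mu_j\le(60/p)4^{k-j}$. It also bounds the expected number of fresh periods with $d_j<\tilde y_t\le d_{j+1}$ by $2s_j\mu_j/p$. Apply (14) with $s=s_j$ whenever $s_j>0$. The remaining periods then contribute at most
$$\sum_{j\ge k}16p\,\mu_jL_j\le960L_k\sum_{i\ge0}2^{-i}\le3840(1+4w).$$

Finally, Wald's identity for the demands $D_t\wedge\delta$ gives $H(2\delta)\le\min\{T,3\delta/E[D\wedge\delta]\}$. Adding the three classes to (13), and using $y^*\le w$, proves Theorem 11. □
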